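# How Much Can Clustering Improve Nonparametric Regression When the Predictor is Measured With Error?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much can be gained from clustering in nonparametric regression with normal measurement error. There are $n$ clusters of fixed size $m$, the true predictors lie in $[0,1]$, and the error covariance matrix is known and nonsingular. The mean of a response, given all predictors in its cluster, is an $s$-Hölder function of its own predictor. Apart from a second moment bound, the response distribution is otherwise unspecified. Let $\kappa_n=\log n/\log\log n$. If the joint density of the true predictors is known and bounded away from zero and infinity, the minimax integrated squared error among estimators that ignore cluster membership is of order $\kappa_n^{-2s}$. Among all estimators it is of order $\kappa_n^{-2ms}$ for almost every such density, in the sense of a Gaussian smoothing spline prior. Thus clustering raises the rate to the $m$th power, and we prove that no joint distribution allows more. Explicit smooth designs give the rate $(\log n)^{-2\gamma s}$ for every $1\le\gamma<m$. If the density is drawn from the prior but not revealed, the gain disappears.

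KEY WORDS: Broken samples; Clustered data; Deconvolution; Errors in variables; Minimax lower bound; Panel data; SIMEX; Working independence.

**Short title.** Clustering and Measurement Error

## 1 INTRODUCTION

Lin and Carroll (2000) showed that their kernel estimating equations for clustered data perform best under working independence. For a predictor observed with normal error, they accordingly applied the SIMEX method of Cook and Stefanski (1994) to fits that disregard the clustering. Their discussion leaves two matters open. The first is whether disregarding the correlation remains the best strategy under measurement error. The second is how to exploit an assumed distribution for the true predictor. We study both questions in minimax form, allowing arbitrary estimators.

Without measurement error, better use of the correlation reduces the variance by a constant factor (Wang, 2003). With normal error and independent data, the classical optimal squared error rate for smoothness $s$ is $(\log n)^{-s}$ (Fan and Truong, 1993). Bounded support permits faster rates, governed by
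$$\kappa_n=\log n/\log\log n,$$
as is known from density deconvolution and normal mixtures (Meister, 2007; Wu and Yang, 2020).

Several measurements on one unit have mostly been used to secure identification. They serve as instruments (Griliches and Hausman, 1986), as replicates (Delaigle, Hall and Meister, 2008), or as dependent coordinates of a signal (Gassiat, Le Corff and Lehéricy, 2022). Our model is already identified, and the question is whether the other members of a cluster change the rate. We know of no earlier result in which the minimax exponent for this problem depends on the cluster size.

We call the joint distribution of the true predictors in a cluster the *design*. For the model of Section 2, which has bounded predictors, there are two main findings.

**When the Design is Known**

For a design density bounded away from zero and infinity, ignoring the clustering gives the rate $\kappa_n^{-2s}$. Using it gives $\kappa_n^{-2ms}$ for almost every design under a spline prior, and no design gives a faster rate. The full gain can occur when the measurement errors are independent, the responses are conditionally independent, and the design density is arbitrarily close to uniform. By contrast, $m$ replicate measurements of a single predictor cannot improve on $\kappa_n^{-2s}$.

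**When the Design is Unknown**

If the design is drawn from the same prior but not revealed, no estimator improves on the order $\kappa_n^{-2s}$ in average risk. The two open matters are therefore connected: the gain needs both cluster membership and information about the design.

Section 2 gives the model. Sections 3 and 4 treat known and unknown designs, and Section 5 discusses the scope of the results. Proofs are in the Appendix.

## 2 THE MODEL

Fix $m\ge2$. We observe independent and identically distributed pairs of $m$-vectors $(\mathbf W_i,\mathbf Y_i)$, $i=1,\dots,n$, with
$$E(Y_{ij}\mid \mathbf X_i)=\theta(X_{ij}),\qquad E(Y_{ij}^2)\le V, \tag{1}$$
$$\mathbf W_i=\mathbf X_i+\mathbf U_i,\qquad \mathbf U_i\sim\text{Normal}(0,\Sigma). \tag{2}$$
Here $V\ge1$, $\Sigma$ is known and positive definite, and $\mathbf U_i$ is independent of $(\mathbf X_i,\mathbf Y_i)$. Any known link function has been absorbed into $\theta$. The design $F$ is the distribution of $\mathbf X_i$ on $[0,1]^m$. When it has a density, we write $f$ for the density and $f_j$ for its marginals.

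For $s>0$ put $p=\lceil s\rceil-1$. Let $\|h\|_{(s)}$ be the maximum of $\sup|h^{(a)}|$, $0\le a\le p$, and the Hölder constant of $h^{(p)}$ with exponent $s-p$. For a fixed $L>0$ we assume
$$\theta\in\Theta=\{\theta:\|\theta-1/2\|_{(s)}\le L\}.$$
Let $\|\cdot\|$ be the $L^2[0,1]$ norm. The minimax risk is
$$R_n(F)=\inf_{\widehat\theta}\ \sup E\|\widehat\theta-\theta\|^2,$$
where the supremum is over all distributions satisfying these assumptions with design $F$. The estimator may depend on $F$.

All our lower bounds already hold in the *binary model*, in which the $Y_{ij}$ are independent Bernoulli$\{\theta(X_{ij})\}$ variables given $\mathbf X_i$. Throughout, $c$ and $C$ are positive constants free of $n$, inequalities are asserted for all large $n$, and $\asymp$ means equality up to such constants.

## 3 ESTIMATION WHEN THE DESIGN IS KNOWN

### 3.1 A Minimum Distance Estimator

Write $\iota=\sqrt{-1}$, and let $|\nu|$ be the maximum norm of an integer vector $\nu$. Define
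$$M_\nu(h)=\int h(x_1)\exp(-2\pi\iota\,\nu^T\mathbf x)\,dF(\mathbf x),\qquad |h|_k=\max_{|\nu|\le k}|M_\nu(h)|.$$
Let $d_0=\lceil\kappa_n/4\rceil$ and $\mathbf U'\sim\text{Normal}(0,\Sigma)$. Put
$$T_\nu(\mathbf w)=\sum_{j<d_0}\frac{E\{-2\pi\iota\,\nu^T(\mathbf w+\iota\mathbf U')\}^j}{j!},\qquad \widehat M_\nu=n^{-1}\sum_{i=1}^nY_{i1}T_\nu(\mathbf W_i).$$
Adding imaginary noise is the exact form of SIMEX extrapolation for a polynomial (Stefanski and Cook, 1995). Our estimator is a measurable solution of
$$\widehat\theta\in\arg\min_{\vartheta\in\Theta}\ \max_{|\nu|\le k}|\widehat M_\nu-M_\nu(\vartheta)|, \tag{3}$$
which exists because $\Theta$ is compact in the uniform norm. Unless stated otherwise, $k=\lfloor\kappa_n/(200m)\rfloor$. The estimator uses one response from each cluster, together with all $m$ error-prone predictors.

### 3.2 Asymptotic Theory for Estimators That Ignore the Clustering

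Arrange the pairs $Z_{ij}=(W_{ij},Y_{ij})$ in an $n\times m$ array. Call an estimator *unlinked* if it is unchanged when each column is permuted separately. Such an estimator may use the occasion $j$ of each observation, and may use $F$ and $\Sigma$. It may not use which observations share a cluster. Let $R_n^0(F)$ be the minimax risk among unlinked estimators.

**Theorem 1** *If $F$ has a density bounded away from zero and infinity on $[0,1]^m$, then $R_n^0(F)\asymp\kappa_n^{-2s}$.*

The proof is in Appendix A.2. Suppose that $\Sigma$ is diagonal, as in the data analysis of Lin and Carroll (2000), and that bandwidths and weights are fixed or unlinked. Their pooled and weighted average SIMEX estimators are then unlinked once the simulation noise is averaged out. Averaging can only reduce the risk, so the lower bound applies to both. This does not conflict with their bias formulas, which assume exact extrapolation.

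### 3.3 The Largest Possible Gain

**Theorem 2** *There is a constant $c>0$, not depending on $F$, such that:*

*(1) for every distribution $F$ on $[0,1]^m$, $R_n(F)\ge c\,\kappa_n^{-2ms}$;*

*(2) if $X_{i1},\dots,X_{im}$ are independent, or are all equal, then $R_n(F)\ge c\,\kappa_n^{-2s}$.*

The proof is in Appendix A.3. We next show that the bound in part (1) is attained by almost every design. Fix an integer $r\ge1$ and let
$$Q(x,x')=\sum_{a=0}^{r-1}\frac{x^ax'^a}{(a!)^2}+\int_0^1\frac{(x-t)_+^{r-1}(x'-t)_+^{r-1}}{\{(r-1)!\}^2}\,dt. \tag{4}$$
This is the covariance of the smoothing spline prior (Wahba, 1978), with standard normal polynomial coefficients. Let $G$ be the centered Gaussian field on $[0,1]^m$ with covariance $\prod_jQ(x_j,x_j')$. Its paths have $r-1$ continuous derivatives.

Since $G(0)$ is standard normal and independent of $G-G(0)$, the event $\min G>0$ has positive probability. Let $\Pi_r$ be the distribution of the density $f=G/\int G$ given that event. For the binary model, define the average risk
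$$\bar R_n(\widehat\theta)=\sup_{\theta\in\Theta,\ 0\le\theta\le1}\int E_{f,\theta}\|\widehat\theta-\theta\|^2\,d\Pi_r(f).$$

**Theorem 3** *Let $r\ge1$.*

*(1) For $\Pi_r$-almost every design, $R_n(F)\asymp\kappa_n^{-2ms}$, and the estimator (3) attains this rate.*

*(2) The estimator (3), computed with the true design, satisfies $\bar R_n(\widehat\theta)\le C\kappa_n^{-2ms}$.*

The proof is in Appendix A.4. Theorems 1 and 3 give our main conclusion:
$$R_n(F)\asymp\{R_n^0(F)\}^m\qquad\text{for $\Pi_r$-almost every design.}$$
The exponent has a simple interpretation. Normal error leaves about $\kappa_n$ recoverable frequencies in each coordinate. The separate occasions therefore reveal about $m\kappa_n$ linear functionals of $\theta$, while whole clusters reveal about $\kappa_n^m$. Theorem 3 says that, for a typical design, these are as useful as the first $\kappa_n^m$ Fourier coefficients of $\theta$.

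### 3.4 Explicit Designs and Intermediate Rates

Say that a density $f$ has *order* $\gamma$ if, for every integer $t\ge1$, it is within $C\exp(-ct^{1/\gamma})$ in $L^1$ of a polynomial of degree at most $t$. This is a Gevrey-type smoothness condition. Densities analytic on the closed cube have order 1.

List the vectors $\beta\in\{1,2,\dots\}^{m-1}$ in order of nondecreasing $|\beta|$. Let $N_\beta$ be the sum of $|\beta'|$ over all $\beta'$ up to and including $\beta$. With $\mathbf x_{-1}=(x_2,\dots,x_m)^T$, define
$$f^{[\gamma]}(\mathbf x)=1+\epsilon\sum_\beta\exp(-|\beta|^{m/\gamma})\cos\{2\pi(N_\beta x_1+\beta^T\mathbf x_{-1})\}, \tag{5}$$
where $\epsilon>0$ is any number with $\epsilon\sum_\beta\exp(-|\beta|^{m/\gamma})\le1/2$. This is an infinitely differentiable density. Under it, any $m-1$ of the predictors are independent and uniform.

**Theorem 4** *Put $\rho_n(\gamma)=(\log n)^{-2\gamma s}$ for $1\le\gamma<m$, and $\rho_n(m)=\kappa_n^{-2ms}$. Let $1\le\gamma\le m$.*

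*(1) Every design with a density of order $\gamma$ has $R_n(F)\ge c\rho_n(\gamma)$.*

*(2) The density (5) has order $\gamma$, and for it $R_n(F)\asymp\rho_n(\gamma)$.*

The proof is in Appendix A.5. Each term of (5) shifts a band of high frequencies of $\theta$ down to the range that survives the measurement error. The other predictors record, through $\beta$, which band was shifted. The same frequency-shifting principle underlies structured illumination microscopy (Gustafsson, 2000).

## 4 ESTIMATION WHEN THE DESIGN IS UNKNOWN

Suppose now that the statistician knows $\Pi_r$ but not the realized density.

**Theorem 5** *Every estimator that does not depend on $f$, whether unlinked or not, satisfies $\bar R_n(\widehat\theta)\ge c\,\kappa_n^{-2s}$.*

The proof is in Appendix A.6. The risk criterion is the same as in Theorem 3(2), so the difference is due entirely to knowledge of the design.

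That knowledge need not be exact. Theorem 3 remains true if $F$ in (3) is replaced by the empirical distribution of an independent sample of at least $n^a$ error-free predictor vectors, for any fixed $a>0$. No responses are needed in that sample. We verify this at the end of Appendix A.4.

## 5 DISCUSSION

With bounded predictors and normal measurement error, the most that clustering can do is raise the minimax rate to the power $m$, and for almost every known design it does so. The source of the gain is dependence among the true predictors. Our upper bounds hold under any dependence among the responses, and our lower bounds hold with none. Theorem 4 shows that analytic designs can improve on $\kappa_n^{-2s}$ by at most a power of $\log\log n$, so the effect would be missed in calculations with such designs.

The results have several limits. The faster rates use the mean condition (1) given the whole vector $\mathbf X_i$, which is stronger than a condition given $X_{ij}$ alone (Pepe and Anderson, 1994). The lower bounds concern models that contain the binary model, and need not persist under extra assumptions on a continuous response. We compare all estimators, and do not identify the best working correlation within the SIMEX family. Finally, (3) is a device for establishing rates. Its constants are very conservative, and we make no claim about practical sample sizes.

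## Appendix A THEORY FOR THE MINIMAX RATES

### A.1 Four Lemmas

The first two lemmas serve the lower bounds. Lemma 1 uses the parametrization of Pinkus (1976). Lemma 2 is the standard moment-matching bound for normal mixtures; see Wu and Yang (2020).

**Lemma 1** *Let $\Phi:C[0,1]\to\mathbb R^N$ be continuous and odd. There is an $h$ with $\Phi(h)=0$, $\|h\|_{(s)}\le\min(L,1/4)$ and $\|h\|\ge cN^{-s}$, where $c$ depends only on $s$ and $L$.*

*Proof.* For $z$ on the unit sphere of $\mathbb R^{N+1}$, cut $[0,1]$ into consecutive intervals of lengths $z_0^2,\dots,z_N^2$. Consider the step function equal to $\text{sign}(z_j)$ on the $j$th interval. Let $a_l(z)$ be its average over the $l$th of $2N$ equal cells. Each $a_l$ is continuous and odd, with $|a_l|\le1$. There are at most $N$ cut points, so $|a_l|=1$ for at least $N$ cells.

Fix a nonzero smooth $\psi$ supported in $(0,1)$, and put
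$$h_z(x)=c_0N^{-s}\sum_{l=1}^{2N}a_l(z)\psi(2Nx-l+1).$$
For small $c_0$, every $h_z$ satisfies both norm bounds. By the Borsuk–Ulam theorem, the odd continuous map $z\mapsto\Phi(h_z)$ has a zero. ∎

**Lemma 2** *Let $d=\lceil5\kappa_n\rceil$ and let $\phi$ be the Normal$(0,\Sigma)$ density. Suppose that a signed measure $\lambda$ on $[0,1]^m$ has total variation at most 2 and annihilates all polynomials of degree at most $d$. Then $\int|\lambda*\phi|\le n^{-2}$. The same holds in dimension one.*

*Proof.* By the Cauchy–Schwarz inequality,
$$\Big(\int|\lambda*\phi|\Big)^2\le\int\frac{(\lambda*\phi)^2}{\phi}=\iint\exp(\mathbf x^T\Sigma^{-1}\mathbf x')\,d\lambda\,d\lambda\le4\sum_{j>d}\frac{C^j}{j!}=n^{-5+o(1)}.\qquad∎$$

We keep this meaning of $d$ below. Let $P_K$ be the projection in $L^2[0,1]$ onto trigonometric polynomials of degree at most $K$.

**Lemma 3** *If $1\le k\le\kappa_n/(70m)$, the estimator (3) satisfies*
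$$E|\widehat\theta-\theta|_k^2\le Ck^m\{(70mk/\kappa_n)^{\kappa_n/2}+n^{-1/3}\}. \tag{A.1}$$
*For $k=\lfloor\kappa_n/(200m)\rfloor$, the right side is at most $Ck^me^{-\kappa_n/2}$.*

*Proof.* Take $\mathbf U'$ independent of the data. The complex normal variable $\nu^T(\mathbf U+\iota\mathbf U')$ is rotation invariant, so its positive powers have mean zero. Hence $E\{T_\nu(\mathbf W)\mid\mathbf X,\mathbf Y\}$ is the Taylor polynomial of $\exp(-2\pi\iota\,\nu^T\mathbf X)$ of degree $d_0-1$. Its error is at most
$$(2\pi mk)^{d_0}/d_0!\le(2\pi emk/d_0)^{d_0}\le(70mk/\kappa_n)^{\kappa_n/4}.$$
The bias of $\widehat M_\nu$ is at most $V^{1/2}$ times this.

Given $(\mathbf X,\mathbf Y)$, the $L^{2j}$ norm of $2\pi\nu^T(\mathbf W+\iota\mathbf U')$ is at most $Ck\sqrt j$. The conditional $L^2$ norm of $T_\nu(\mathbf W)$ is thus at most
$$\sum_{j<d_0}(Ck\sqrt j)^j/j!\le(C'\kappa_n)^{d_0}=n^{1/4+o(1)}.$$
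So $\text{var}(\widehat M_\nu)\le n^{-1/3}$. Finally, (3) gives $|\widehat\theta-\theta|_k\le2\max_\nu|\widehat M_\nu-M_\nu(\theta)|$. Bound the squared maximum by the sum of its $(2k+1)^m$ terms. ∎

**Lemma 4** *Let $\omega>0$ be bounded away from zero and infinity on $[0,1]$. For all $K\ge1$ and all $h$ with $\|h\|_{(s)}\le2L$,*
$$\|h\|\le C\{\|P_K(\omega h)\|+K^{-s}\}.$$

*Proof.* Let $h_J$ be the piecewise Taylor polynomial of $h$, of degree $p$, on $J$ equal cells. Then $\|h-h_J\|\le CJ^{-s}$. Put $v(x)=h_J(x)\sin^2(\pi Jx)$. Equivalence of norms on polynomials of degree $p$, applied on each rescaled cell, gives
$$\int\omega h_Jv\ge c\|h_J\|^2,\qquad\|v\|\le\|h_J\|,\qquad\|v'\|\le CJ\|h_J\|.$$
The function $v$ is Lipschitz and vanishes at 0 and 1, so $\|v-P_Kv\|\le\|v'\|/(2\pi K)$. Now write
$$\int\omega h_Jv=\int P_K(\omega h)\,v+\int\omega h\,(v-P_Kv)+\int\omega(h_J-h)v.$$
It follows that $\|h\|\le C_0\{\|P_K(\omega h)\|+(J/K)\|h\|+J^{-s}\}$. Take $J=\lfloor K/(2C_0)\rfloor$. If this is zero, then $K$ is bounded and the claim is trivial. ∎

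### A.2 Proof of Theorem 1

For the upper bound, restrict (3) to $\nu=(l,0,\dots,0)^T$. The estimator then uses only the first column, and $M_\nu(h)$ is the $l$th Fourier coefficient of $f_1h$. The proof of Lemma 3 gives $E\|P_k\{f_1(\widehat\theta-\theta)\}\|^2\le k^Ce^{-\kappa_n/2}$. Apply Lemma 4 with $\omega=f_1$ and $K=k$.

For the lower bound we use the following result (Bai and Hsing, 2005; for general spaces, Jiao, Wu and Xu, 2026, Theorem 1 and Remark 1). Let $(Z,Z')$ have a square integrable density $\Lambda$ relative to the product of its marginals. Let $1=\lambda_0\ge\lambda_1\ge\cdots$ be the singular values of $\Lambda$, and put
$$\bar\Lambda=\frac1{n!}\sum_{\pi}\prod_{i=1}^n\Lambda(Z_{\pi(i)},Z_i'),$$
the sum being over permutations. When all $2n$ variables are independent, $E\bar\Lambda^2$ is the coefficient of $z^n$ in $\prod_{j\ge0}(1-z\lambda_j^2)^{-1}$. Consequently,
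$$E\bar\Lambda^2\le\prod_{j\ge1}(1-\lambda_j^2)^{-1}\le\exp\{\chi^2/(1-\lambda_1^2)\}, \tag{A.2}$$
where $\lambda_1$ is the maximal correlation and $\chi^2=\sum_{j\ge1}\lambda_j^2$ is the chi-squared divergence from independence.

Drop the cluster index, and take $Z=Z_j$ and $Z'=(Z_{j+1},\dots,Z_m)$ in the binary model. We claim that (A.2) is bounded uniformly in $\theta$. For the corresponding split of $\mathbf X$, the density ratio is bounded above and below, so $\chi^2<\infty$ and $\lambda_1<1$. The same two conclusions hold for $\mathbf U$, which is nonsingular normal. They hold for $(\mathbf X,\mathbf U)$, whose singular values are products of those of its two independent parts. Passing to $Z$ and $Z'$ randomizes the two sides separately, which increases neither quantity. This proves the claim.

Let $P^{(j)}$ be the law of the array when its first $j$ columns are made independent of one another and of the rest. Let $A$ be an event invariant under separate column permutations. Averaging over permutations of column $j$ gives
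$$P^{(j-1)}(A)=E^{(j)}(1_A\bar\Lambda)\le C\{P^{(j)}(A)\}^{1/2}.$$
Write $P_\theta$ for the law of the data and $\widetilde P_\theta$ for the law with independent columns. Iterating,
$$P_\theta(A)\le C_*\{\widetilde P_\theta(A)\}^{2^{1-m}}, \tag{A.3}$$
with $C_*$ free of $n$ and $\theta$.

By Lemma 1, choose $h$ with $\|h\|\ge c\kappa_n^{-s}$ and $\int x^ahf_j=0$ for all $a\le d$ and $j\le m$. For a fixed integer $H$, let $\theta_l=1/2+(l/H)h$, $l=1,\dots,H$. By Lemma 2 in dimension one, each $\widetilde P_{\theta_l}$ is within $2m/n$ in $L^1$ of $\widetilde P_{1/2}$.

For an unlinked estimator, the events $A_l=\{\|\widehat\theta-\theta_l\|<\|h\|/(2H)\}$ are invariant and disjoint. One of them has $\widetilde P_{1/2}(A_l)\le1/H$. For that $l$, (A.3) gives
$$P_{\theta_l}(A_l)\le C_*(1/H+2m/n)^{2^{1-m}}\le1/2$$
when $H$ is a sufficiently large constant. The risk at $\theta_l$ is therefore at least $\|h\|^2/(8H^2)$. ∎

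### A.3 Proof of Theorem 2

In the binary model with $\theta=1/2+h$, the conditional probability of $\mathbf y\in\{0,1\}^m$ is
$$q_h(\mathbf y\mid\mathbf x)=\sum_{S\subseteq\{1,\dots,m\}}2^{|S|-m}\prod_{j\in S}(2y_j-1)h(x_j). \tag{A.4}$$
Let $\Phi(h)$ list the integrals $\int\mathbf x^\alpha(q_h-q_{-h})\,dF$ for all $\mathbf y$ and all monomials of degree at most $d$. This map is odd and continuous, and has at most $2^m(d+1)^m$ components. Lemma 1 gives a zero $h$ with $\|h\|\ge c\kappa_n^{-ms}$.

By Lemma 2, the laws of one observed cluster under $\theta_\pm=1/2\pm h$ are within $2^mn^{-2}$ in $L^1$. The laws $P_\pm$ of the whole sample are thus within $O(n^{-1})$. For any estimator,
$$E_+\|\widehat\theta-\theta_+\|^2+E_-\|\widehat\theta-\theta_-\|^2\ge2\|h\|^2\int\min(dP_+,dP_-)\ge\|h\|^2. \tag{A.5}$$
This proves part (1).

If the predictors are all equal, $\Phi$ has at most $2^m(d+1)$ distinct components. If they are independent, (A.4) shows that $\Phi(h)=0$ follows from the $m(d+1)$ conditions $E\{X_j^ah(X_j)\}=0$, $a\le d$. In both cases Lemma 1 gives $\|h\|\ge c\kappa_n^{-s}$, which proves part (2). ∎

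### A.4 Proof of Theorem 3

The lower bound is Theorem 2(1). For the upper bounds, let $k$ be large and put $B=(2k+1)^{m-1}$. We construct an event $\mathcal E_k$, depending only on $G$, of probability at least $1-2(2k+1)e^{-B/32}$. On $\mathcal E_k\cap\{\min G>0\}$, every $h$ with $\|h\|_{(s)}\le2L$ will satisfy
$$\|h\|\le k^C\Big(\int G\Big)|h|_k+Ck^{-ms}. \tag{A.6}$$
All constants in this proof are nonrandom.

*Step 1: independent copies.* The reproducing kernel space $\mathcal H$ of $Q$ is the Sobolev space with squared norm $\sum_{a<r}g^{(a)}(0)^2+\|g^{(r)}\|^2$. Its dual norm is given by $\|u\|_*^2=\iint u(x)Q(x,x')u(x')\,dx\,dx'$. A trigonometric polynomial $g$ of degree at most $K$ has $\|g\|_{\mathcal H}\le CK^r\|g\|$. Taking $g=P_Ku$ in $\int ug\le\|u\|_*\|g\|_{\mathcal H}$ gives
$$\|P_Ku\|\le CK^r\|u\|_*. \tag{A.7}$$

Choose a basis $\tau_1,\dots,\tau_{2k+1}$ of the real trigonometric polynomials of degree at most $k$ that is orthonormal for $\|\cdot\|_*$. By (A.7), $\|\tau_a\|\le Ck^r$. For $\beta=(\beta_2,\dots,\beta_m)\in\{1,\dots,2k+1\}^{m-1}$, define
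$$G_\beta(x_1)=\int G(\mathbf x)\prod_{j=2}^m\tau_{\beta_j}(x_j)\,d\mathbf x_{-1}.$$
The product form of the covariance shows that these $B$ processes are independent, each with covariance $Q$.

Let $w$ be a trigonometric polynomial of degree at most $k$ with $\|w\|\le1$. Expanding $w(x_1)\prod_j\tau_{\beta_j}(x_j)$ in exponentials gives, when $\min G>0$,
$$\Big|\int hwG_\beta\Big|\le k^C\Big(\int G\Big)|h|_k. \tag{A.8}$$

*Step 2: local windows.* Let $k'=\lfloor k/(2r+1)\rfloor$, and put
$$D(x)=(2k'+1)^{-1}\sum_{|l|\le k'}e^{2\pi\iota lx},\qquad w=D^{2r+1}.$$
Then $w$ has degree at most $k$, and $|D(x)|\le\min[1,C/\{k\,\text{dist}(x,\mathbb Z)\}]$. Since $D\ge1/2$ on $|x|\le1/(6k')$, we have $\|w\|^2\ge c/k$.

Let $t$ range over the $2k+1$ multiples of $1/(2k+1)$ in $[0,1)$. Write $D_t=D(\cdot-t)$ and $w_t=w(\cdot-t)$. Orthogonality on this grid gives
$$\sum_tD_t^2=(2k+1)/(2k'+1)\le C. \tag{A.9}$$
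With hats denoting Fourier coefficients, it also gives
$$\sum_t|\widehat{hw_t}(l)|^2=(2k+1)\sum_{|u|\le k}|\widehat w(u)|^2|\widehat h(l-u)|^2.$$
For $K\ge k$, sum over $|l|\le2K$ and apply (A.7) to obtain
$$\|P_Kh\|^2\le C\sum_t\|P_{2K}(hw_t)\|^2\le CK^{2r}\sum_t\|hw_t\|_*^2. \tag{A.10}$$

*Step 3: singular values in one window.* Fix $t$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the map $g\mapsto D_t^{2r}g$ from $\mathcal H$ to $L^2$. We show that
$$\sigma_j\le C(kj)^{-r}\qquad(j>B/16). \tag{A.11}$$
Partition $[0,1]$ according to the distance of $x-t$ from $\mathbb Z$. Region 0 has distance at most $1/k$, and region $a\ge1$ has distance in $(2^{a-1}/k,2^a/k]$. There are at most $1+\log_2k$ nonempty regions. Region $a$ consists of at most three intervals of length at most $2^{a+1}/k$, and on it $D_t^{2r}\le C4^{-ra}$.

For an integer $J\ge1+\log_2k$, split each interval of region $a$ into $\lceil J2^{-a}\rceil$ equal pieces. Each piece $I$ has length at most $2\cdot4^a/(kJ)$. On $I$, replace $g$ by its Taylor polynomial of degree $r-1$. The $L^2(I)$ error is at most $|I|^r\|g^{(r)}\|_{L^2(I)}$.

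After multiplication by $D_t^{2r}$, the total error is at most $C(kJ)^{-r}\|g\|_{\mathcal H}$. The approximating map has rank at most $3r(2J+1+\log_2k)\le9rJ$. Thus $\sigma_{9rJ+1}\le C(kJ)^{-r}$, and (A.11) follows because $B\ge2k+1$.

*Step 4: a random matrix bound.* In each window we use the argument of Hinrichs, et al. (2021). The Karhunen–Loève expansion gives
$$D_t^{2r}G_\beta=\sum_j\sigma_jg_{\beta j}e_j,$$
with $e_j$ orthonormal in $L^2$ and $g_{\beta j}$ independent standard normal. Put $b=\lfloor B/16\rfloor$, and define the $B$-row matrices $\Gamma_1=(g_{\beta j})_{j\le b}$ and $\Gamma_2=(\sigma_jg_{\beta j})_{j>b}$. We use two known bounds.

* The least singular value of $\Gamma_1$ is at least $\sqrt B-\sqrt b-u$, except with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). We take $u=\sqrt B/4$.
* The operator norm of $\Gamma_2$ is at most $\frac32(\sum_{j>b}\sigma_j^2)^{1/2}+11\sigma_{b+1}\sqrt B$, except with probability at most $e^{-B}$ (Hinrichs, et al., 2021, Lemma 11).

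Let $\mathcal E_k$ be the event that both bounds hold for every $t$. On it, the least singular value of $\Gamma_1$ is at least $\sqrt B/2$, and (A.11) gives $\|\Gamma_2\|\le C\sqrt B(kB)^{-r}$.

For $v\in L^2$ put $v_j=\int ve_j$. Then $\|D_t^{2r}v\|_*^2=\sum_j\sigma_j^2v_j^2$, and
$$\Big(\int vD_t^{2r}G_\beta\Big)_\beta=\Gamma_1(\sigma_jv_j)_{j\le b}+\Gamma_2(v_j)_{j>b}.$$
This identity bounds the terms with $j\le b$, and (A.11) bounds the others. On $\mathcal E_k$, simultaneously for all $v$,
$$\|D_t^{2r}v\|_*\le2\max_\beta\Big|\int vD_t^{2r}G_\beta\Big|+C(kB)^{-r}\|v\|. \tag{A.12}$$

*Step 5: combining the windows.* Take $v=hD_t$ in (A.12), square, and sum over $t$. Let $K=\lfloor\delta kB\rfloor$ for a fixed $0<\delta\le1$, so that $K\ge k$ for large $k$. By (A.8)–(A.10),
$$\|P_Kh\|\le k^C\Big(\int G\Big)|h|_k+C_1\delta^r\|h\|,$$
where $C_1$ does not depend on $\delta$. Insert this in Lemma 4 with $\omega=1$, and choose $\delta$ small enough to absorb the last term. Since $K\asymp k^m$, we obtain (A.6).

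Apply (A.6) to $h=\widehat\theta-\theta$. By Lemma 3, on $\mathcal E_k$ the maximal risk is at most
$$k^C\Big(\int G\Big)^2e^{-\kappa_n/2}+Ck^{-2ms}.$$
Off $\mathcal E_k$ it is at most $4L^2$. The Borel–Cantelli lemma gives part (1). Integrating over $G$ given $\min G>0$ gives part (2). ∎

*An external sample.* Let $\widetilde M_\nu$ be the version of $M_\nu$ computed from $n'\ge n^a$ independent draws from $F$. Approximating each $\vartheta\in\Theta$ by a bounded step function on $J$ equal cells gives
$$E\sup_{\vartheta\in\Theta}|\widetilde M_\nu(\vartheta)-M_\nu(\vartheta)|^2\le C\{J^{-2\min(s,1)}+J^2/n'\}.$$
With $J=\lceil n'^{1/4}\rceil$ this is $O(n^{-c})$. Using $\widetilde M_\nu$ in (3) therefore adds $Ck^mn^{-c}$ to (A.1). This is smaller than $k^me^{-\kappa_n/2}$, so the proof above is unchanged.

### A.5 Proof of Theorem 4

For $\gamma=m$, part (1) is Theorem 2(1). For $\gamma<m$, choose a polynomial $\tilde f$ of degree $t\le C(\log n)^\gamma$ with $\int|f-\tilde f|\le n^{-2}$. Lemma 1 gives an $h$ orthogonal to all polynomials of degree at most $t+d$, with $\|h\|\ge c(\log n)^{-\gamma s}$.

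By (A.4), each term of $q_h-q_{-h}$ depends on some $x_j$ exactly through the factor $h(x_j)$. Hence $(q_h-q_{-h})\tilde f\,d\mathbf x$ satisfies the conditions of Lemma 2. The one-cluster laws under $1/2\pm h$ are then within $2^{m+1}n^{-2}$ in $L^1$, and (A.5) proves part (1).

For part (2), we first check the order of (5). Since $N_\beta\le|\beta|^m$, the argument of the cosine indexed by $\beta$ is at most $2\pi m|\beta|^m$. If $2\pi e^2m|\beta|^m\le t$, its Taylor polynomial of degree $t-1$ has error at most $e^{-t}$. The remaining terms have total amplitude at most $C\exp(-ct^{1/\gamma})$. Thus (5) has order $\gamma$.

Now let
$$K=\max_{|\beta|\le k}N_\beta=\sum_{|\beta|\le k}|\beta|,$$
so that $k^m/2\le K\le k^m$. The values $N_\beta$ with $|\beta|\le k$ start at 1 and increase in steps of at most $k$. Every $l\in\{0,\dots,K\}$ therefore equals $N_\beta-u$ for some $|\beta|\le k$ and $0\le u\le k$. Integrating first over $\mathbf x_{-1}$,
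$$M_{(u,\beta)}(h)=\frac\epsilon2\exp(-|\beta|^{m/\gamma})\int_0^1h(x)e^{2\pi\iota lx}\,dx.$$
For real $h$, this gives $\|P_Kh\|^2\le Ck^m\exp(2k^{m/\gamma})|h|_k^2$. Lemmas 3 and 4 yield
$$E\|\widehat\theta-\theta\|^2\le Ck^{-2ms}+Ck^{2m}\exp(2k^{m/\gamma})\{(70mk/\kappa_n)^{\kappa_n/2}+n^{-1/3}\}.$$

If $\gamma=m$, take $k=\lfloor\kappa_n/(200m)\rfloor$. The second term is then $O(e^{-\kappa_n/4})$.

If $\gamma<m$, put $\eta=(1-\gamma/m)/8$ and $k=\lfloor(\eta\log n)^{\gamma/m}\rfloor$. The second term is at most $n^{2\eta+o(1)}(n^{-4\eta}+n^{-1/3})$, which is $O(n^{-c})$.

In both cases the first term dominates and has order $\rho_n(\gamma)$. ∎

### A.6 Proof of Theorem 5

We construct a reflection of the design that preserves the law of $G$ and conceals the sign of a perturbation of $\theta$.

By (4), $\int Q(x,x')x'^b\,dx'$ is a polynomial in $x$ of degree at most $b+2r$. By Lemma 1, choose $h$ orthogonal to all polynomials of degree at most $2d+2r$, with $\|h\|\ge c\kappa_n^{-s}$. Then
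$$\iint h(x)x^aQ(x,x')x'^b\,dx\,dx'=0\qquad(a,b\le d). \tag{A.13}$$
For $\alpha\in\{0,\dots,d\}^m$ and $S\subseteq\{1,\dots,m\}$, put
$$A_{S,\alpha}(G)=\int\mathbf x^\alpha\prod_{j\in S}h(x_j)\,G(\mathbf x)\,d\mathbf x.$$
If $S\ne S'$, the covariance of $A_{S,\alpha}$ and $A_{S',\alpha'}$ is a product containing a factor (A.13), so it is zero. Since $Q(0,\cdot)=1$ and $\int h=0$, $G(0)$ is uncorrelated with $A_{S,\alpha}$ for nonempty $S$.

Let $\mathbf A$ collect the $A_{S,\alpha}(G)$ with $|S|$ odd, and set
$$G'=G-2E(G\mid\mathbf A).$$
The centered Gaussian fields $E(G\mid\mathbf A)$ and $G-E(G\mid\mathbf A)$ are independent, so $G'$ has the same law as $G$. Moreover,
$$A_{S,\alpha}(G')=(-1)^{|S|}A_{S,\alpha}(G). \tag{A.14}$$
In particular, $\int G'=\int G$.

Choose a constant $a_0$ with $P\{\sup|G-G(0)|\le a_0\}\ge3/4$. We have $G'(0)=G(0)$, and this variable is independent of the pair $\{G-G(0),G'-G(0)\}$. The event $\mathcal F=\{\min G>0,\ \min G'>0\}$ therefore has probability at least $P\{G(0)>a_0\}/2$, which does not depend on $n$.

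On $\mathcal F$, put $f=G/\int G$ and $f'=G'/\int G'$. By (A.4) and (A.14), the measure $(q_hf-q_{-h}f')\,d\mathbf x$ satisfies the conditions of Lemma 2 for every $\mathbf y$. The estimator is the same function of the data under both designs, so (A.5) gives
$$E_{f,\theta_+}\|\widehat\theta-\theta_+\|^2+E_{f',\theta_-}\|\widehat\theta-\theta_-\|^2\ge\|h\|^2.$$
Integrate over $\mathcal F$. The laws of $f$ and $f'$ restricted to $\mathcal F$ are each dominated by $\Pi_r$. Hence
$$2\bar R_n(\widehat\theta)\ge P(\mathcal F)\|h\|^2\ge c\,\kappa_n^{-2s}.\qquad∎$$
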